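# False discovery proportion of dependent t-tests: sharp sample sizes for the Gaussian approximation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Approximations of the false discovery proportion (FDP) under dependence are derived for normal statistics, but are applied to $t$ statistics with separately estimated variances. For normal data, we determine how many observations this substitution needs. Suppose that $p$ hypotheses are tested from $n$ observations at a level $t\to0$ with $pt\to\infty$. We ask when the $t$-tests and the $z$-tests with known variances make the same number of false discoveries, up to $o_p(pt)$. This holds for all correlation matrices if and only if $n\gg\log^2(1/t)$. It holds for all factor structures with weakly dependent residuals whose variances are bounded below, with any number of factors, if and only if $n\gg\log^{3/2}(1/t)$. It holds for all correlation matrices on average over the levels $t=p^{-\theta}$, $0<\theta<1$, if and only if $n\gg\log p$. The last two conditions allow sample sizes at which the two procedures make almost no false discovery in common. The results follow from dimension-free bounds for arbitrary symmetric tests, in which a test enters only through its loss of local efficiency.

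*Keywords:* Large-scale multiple testing, dependent $t$ distribution, false discovery proportion, principal factor approximation, universality

## 1. Introduction

When test statistics are strongly correlated, the number of false discoveries in one experiment can be far from its expectation (Efron, 2007). For normal statistics this effect has been studied in detail. Fan, Han & Gu (2012) expressed the realized FDP through the principal factors of the correlation matrix, and Azriel & Schwartzman (2015) described the empirical distribution of the statistics. Recent work on the Benjamini & Hochberg (1995) procedure under correlation, such as Lei (2026) and Sun (2026), also starts from normal statistics.

In practice each statistic is divided by its own sample standard deviation, and these denominators are dependent. Fan & Han (2017) called the resulting law the dependent $t$ distribution and asked whether the normal-theory approximation still applies. When the number of discoveries is of order $p^{1-\theta}$, their Theorem 2 bounds the error due to studentization by $O_p(p^\theta n^{-1/2})$. This requires $n\gg p^{2\theta}$, whereas the motivating applications have thousands of variables and very few observations.

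Other results address different parts of the problem. Fan, Hall & Yao (2007) and Liu & Shao (2014) obtained logarithmic sample size conditions for calibrating individual p-values from non-normal data. Mei & Jiang (2022) studied the FDP of weakly dependent $t$-tests. Fan, Ke, Sun & Zhou (2019) treated robust statistics in a model with a few pervasive factors. In our setting the p-values are exact, and the whole difficulty lies in their joint behaviour.

We find three sharp sample sizes, with exponents $2$, $3/2$ and $1$ on the logarithmic scale. The first is elementary: above it, the $t$-tests and the $z$-tests reject nearly the same true nulls. Far below it they reject nearly disjoint sets, so no comparison of individual decisions can work. Our main finding is that the two counts nevertheless agree, even when both remain random in the limit. Under conditions on the factors that follow from those of Fan & Han (2017), their requirement $n\gg p^{2\theta}$ can be replaced at the level $t=p^{-\theta}$ by $n\gg(\log p)^{3/2}$, and by nothing smaller. With no condition on the correlation matrix, $n\gg\log p$ suffices for all $\theta$ outside a set of vanishing measure.

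The proofs use only one property of Student's statistic, its local efficiency. They show that a sequence of symmetric tests has the Gaussian number of false discoveries under every dependence structure, on average over $\theta$, exactly when its average loss of efficiency tends to zero.

We compare the counts with averages of exponentials of Gaussian variables, as in Kahane's (1985) multiplicative chaos. For logarithmically correlated fields, Berestycki (2017) used a truncated second moment to show that the chaos does not depend on the smoothing. Biskup & Louidor (2019) related it to level sets of the planar Gaussian free field. Those arguments rely on the geometry of the field. Lemmas 3 and 4 below supply a truncation for an arbitrary correlation matrix. Viewing the exponential average as the likelihood ratio of a random shift follows Shamov (2016).

Section 2 gives the set-up, Section 3 the main results, and Section 4 the models that establish sharpness. Proofs are in the Appendix. We write $\gamma$ for the standard Gaussian measure in any dimension, $\phi$ for its density, and $\mathrm{KL}$ for relative entropy. In bounds, $C$ is an absolute constant and $C_\delta$ depends only on $\delta$. The notation $a\gg b$ means $a/b\to\infty$.

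## 2. Approximation of FDP

### 2.1 Dependent t statistics and general tests

Let $X_1,\dots,X_n$ be independent $N_p(\mu,\Sigma)$ vectors, with $n\ge2$. We test $H_{0j}:\mu_j=0$. Let $\mathcal N$ be the set of true nulls and $p_0=|\mathcal N|$. Since $t$ statistics are scale free, we take $\Sigma=(\rho_{ij})$ to be a correlation matrix. It may be singular.

Put $\nu=n-1$. A common orthogonal transformation turns the $n$ observations on variable $j$ into
$$G_j=(Z_j,Y_j)\in\mathbb R\times\mathbb R^\nu,\qquad Z_j=\sqrt n\,\bar X_{(j)},\qquad \operatorname{cov}(G_i,G_j)=\rho_{ij}I_n .$$
The $t$ statistic is $T_j=Z_j/S_j$, where $S_j=\|Y_j\|/\sqrt\nu$. For a true null, $G_j\sim\gamma$. The same representation holds for pooled two-sample tests and for a contrast in a common linear model.

For $0<t<1$, let $z$ and $q$ be the upper $t/2$ quantiles of $N(0,1)$ and $t_\nu$. Put $L=\log(1/t)$, so that $z^2\sim2L$ as $t\to0$. Let $m(x)=\phi(x)/\Phi(-x)$ and $m=m(z)$. Recall that $x<m(x)<x+1/x$ for $x>0$.

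A *symmetric test of level $t$* rejects $H_{0j}$ when $G_j\in\mathcal R$, where $\mathcal R=-\mathcal R$ is any Borel set with $\gamma(\mathcal R)=t$. Its *efficiency loss* is
$$\eta=1-\frac{1}{2\phi(z)}\int_{\mathcal R}|x_1|\,d\gamma(x)\in[0,1].$$
Thus $1-\eta$ is the slope at zero of the power of the one-sided test $\mathcal R\cap\{x_1>0\}$, relative to that of the one-sided $z$-test. The $z$-test $\{|x_1|>z\}$ has $\eta=0$.

**Lemma 1.** *For the $t$-test, $\eta\le z^2/(4\nu-2)$. If $t\to0$ and $\nu=O(z^2)$, then $\liminf\eta>0$.*

Let $R(t)$ and $V(t)$ be the numbers of discoveries and false discoveries, and let $\mathrm{FDP}(t)=V(t)/R(t)$, with $0/0=0$. A subscript $Z$ denotes the same quantities for the $z$-tests on the same data. We study
$$d(t)=E\left|\frac{V(t)-V_Z(t)}{pt}\right|^{1/2}.$$
Both counts have mean $p_0t$. Hence $d(t)\le\sqrt2$, and $d(t)\to0$ if and only if $V(t)-V_Z(t)=o_p(pt)$. The scale $pt$ is the relevant one for FDP when $R(t)$ is at least of order $pt$, as it is at a Benjamini–Hochberg threshold.

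### 2.2 Principal factor approximation

Let $\lambda_1\ge\dots\ge\lambda_p$ be the eigenvalues of $\Sigma$. Write $\Sigma=BB^T+\Sigma_k$, where the columns of $B$ are the first $k$ unit eigenvectors multiplied by the square roots of their eigenvalues. Let $b_j^T$ be the $j$th row of $B$. For a true null, $Z_j$ is the sum of $b_j^TW$ and a residual independent of $W\sim N_k(0,I_k)$. With $a_j=(1-\|b_j\|^2)^{-1/2}$, put
$$V_o(t)=E\{V_Z(t)\mid W\}=\sum_{j\in\mathcal N}\big[\Phi(a_j(-z+b_j^TW))+\Phi(a_j(-z-b_j^TW))\big].$$
The oracle approximation of Fan & Han (2017) is $\mathrm{FDP}_{oracle}(t)=V_o(t)/R(t)$. When discussing it we assume that, for some $k=k_p$:

- **(A1)** $\max_j\|b_j\|^2\le1-\delta$ for a fixed $\delta\in(0,1/2]$;
- **(A2)** $\lambda_{k+1}=o(pt)$.

Condition (A1) is part of their condition (C4). At $t=p^{-\theta}$, (A2) follows from their condition (C0) whenever their error bound tends to zero. We do not restrict $k$, the eigenvalue gaps or the means.

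### 2.3 Comparison of individual decisions

**Proposition 1.** *(a) For a true null, a symmetric test and the $z$-test disagree with probability at most $tm\sqrt{8\eta}$.*

*(b) If $t\to0$ and $n=o(L^2)$, the $t$-test and the $z$-test both reject a true null with probability $o(t)$.*

So when $n=o(L^2)$, the two procedures share only $o_p(pt)$ false discoveries, whatever $\Sigma$ is.

## 3. Main Result

### 3.1 Required sample size

**Theorem 1.** *Consider the $t$-tests, with $p\to\infty$ and $n=n_p\ge2$. In (a) and (b), let $t=t_p\to0$ and $pt\to\infty$.*

*(a) $d(t)\to0$ for every sequence $(\mu,\Sigma)$ if and only if $n/L^2\to\infty$.*

*(b) $d(t)\to0$ for every sequence $(\mu,\Sigma)$ satisfying (A1) and (A2) if and only if $n/L^{3/2}\to\infty$.*

*(c) $\int_0^1d(p^{-\theta})\,d\theta\to0$ for every sequence $(\mu,\Sigma)$ if and only if $n/\log p\to\infty$.*

These statements compare realized counts on the same data, so they are stronger than agreement in distribution. Sufficiency in (b) and (c) follows from two finite-sample bounds for general tests.

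### 3.2 Arbitrary dependence

For $p_0\ge1$ and $s\ge0$, define
$$M(s)=\frac1{p_0}\sum_{j\in\mathcal N}e^{-s/2}\cosh(\sqrt s\,Z_j),\qquad H(s)=E\,\frac1{1+M(s)} .$$
Replacing $(\sqrt sZ_j)_j$ by a Brownian motion with the same correlations makes $M(s)$ a martingale. Hence $H$ is nondecreasing, with values in $[1/2,1]$. It depends only on the correlations among the true nulls.

**Theorem 2.** *For all $n$, $p$, $\Sigma$ and $\mu$ with $p_0\ge1$, every symmetric test of level $t$, and every $b\in(0,1/2]$,*
$$d(t)\le C\big\{H((1+b)z^2)-H((1-b)z^2)\big\}^{1/4}+C\left(\frac{\eta+z^{-1}}{b^2}\right)^{1/6}.$$

The first term can be large only near a few levels. For any $u>0$ there are at most $1/u$ points $s_i$ such that the increment of $H$ is at most $u$ unless $[(1-b)z^2,(1+b)z^2]$ contains one of them. These points do not depend on the test, on $n$ or on $b$.

**Corollary 1.** *For each $p$, take any sample size and any family of symmetric tests of levels $p^{-\theta}$, measurable in $\theta\in(0,1)$, with losses $\eta_p(\theta)$. Then*
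$$\sup_{\mu,\Sigma}\int_0^1d(p^{-\theta})\,d\theta\to0\quad\text{if and only if}\quad\int_0^1\eta_p(\theta)\,d\theta\to0 .$$

### 3.3 Factor structures

When the residual variances are bounded below and the residuals are weakly dependent, there are no exceptional levels. The price is that $\eta z$, rather than $\eta$, must be small.

**Theorem 3.** *Suppose that (A1) holds and $z\ge3$. For every $\mu$ and every symmetric test of level $t$,*
$$E\left|\frac{V(t)-V_o(t)}{pt}\right|^{1/2}\le C_\delta\left(\eta z+\frac{\log z}z\right)^{1/10}+\left(\frac{\lambda_{k+1}}{\delta pt}\right)^{1/4}.$$

**Corollary 2.** *Consider the $t$-tests. Suppose that $t\to0$, that $n/L^{3/2}\to\infty$, and that (A1) and (A2) hold. Fix $c\in(0,1)$. For arbitrary means,*
$$\sup_{ct\le t'\le t/c}\big|\mathrm{FDP}(t')-\mathrm{FDP}_{oracle}(t')\big|\;1\{R(t')\ge cpt\}\to0$$
*in probability. If also $p-p_0=O(pt)$, then $|\mathrm{FDP}(t)-\mathrm{FDP}_Z(t)|\,1\{R(t)\ge cpt\}\to0$ in probability.*

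In particular, under these conditions any estimator of $V_o(t)$ with error $o_p(pt)$ estimates the number of false discoveries of the $t$-tests to the same order. We do not study estimation of the loadings. Our results also give no relative error bound when $R(t)=o_p(pt)$. The powers in Theorems 2 and 3 have not been optimized; it is the conditions in Theorem 1 that are sharp.

## 4. Models Showing Sharpness

In the following models all hypotheses are null, $t\to0$ and $pt\to\infty$.

**Model 1: Repeated variables.** There are $\lfloor1/t\rfloor$ independent blocks whose sizes differ by at most one. Variables within a block are identical.

**Model 2: One weak factor.** All correlations equal $\rho$, where $\rho z^2$ is positive and bounded away from zero and infinity.

**Model 3: Many factors.** Suppose that $z^2/\nu\to0$, and put
$$J=\big\lceil\exp\{z^2/4-z^4/(32\nu)\}\big\rceil=o(p).$$
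There are $J$ independent blocks of size $\lfloor p/J\rfloor$, with correlation $1/2$ within each block. The remaining variables are independent of all others.

For large $p$, Models 2 and 3 satisfy (A1) with $\delta=1/4$ and have $\lambda_{k+1}\le1$. Here $k=1$ and $k=J$, respectively.

**Proposition 2.** *(a) In Model 1, the $t$-tests have $\liminf d(t)>0$ if $n=O(L^2)$.*

*(b) In Model 2, any symmetric tests with $\liminf\eta>0$ have $\liminf d(t)>0$.*

*(c) In Model 3, if $z^3/\nu\to c\in[0,\infty]$, then for the $t$-tests*
$$\frac{V(t)}{pt}\to\Phi\Big(\frac c{16}\Big),\qquad\frac{V_Z(t)}{pt}\to\Phi\Big(-\frac c{16}\Big)\qquad\text{in probability.}$$

The failure in Model 3 is anticonservative. Take $c=\infty$ and append $\lceil pt\rceil$ independent signals, strong enough to be rejected with probability tending to one. Then $\mathrm{FDP}(t)\to1/2$, while $\mathrm{FDP}_{oracle}(t)\to0$.

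Model 1 shows only that the realized counts differ. We do not know whether their distributions agree asymptotically, for every $\Sigma$ and every level, as soon as $n\gg L^{3/2}$.

## 5. Appendix

### 5.1 Related existing results and lemmas

We use three published results.

**(F1)** (Nelson, 1973.) Let $G,G'$ be jointly Gaussian, each with law $\gamma$, with cross-covariance $\rho I$. Then $Ef(G)g(G')\le\|f\|_{1+|\rho|}\|g\|_{1+|\rho|}$ for $f,g\ge0$. In particular, if $f$ and $g$ are probability densities with respect to $\gamma$ bounded by $Q$, the expectation is at most $Q^{2|\rho|}$.

**(F2)** (Föllmer, 1985; Lehec, 2013.) If $\mathsf B$ is a Brownian motion and $u$ is an adapted drift, the law $P$ of $\mathsf B_1+\int_0^1u_s\,ds$ satisfies $\mathrm{KL}(P\|\gamma)\le\frac12E\int_0^1\|u_s\|^2ds$. Every $P$ of finite relative entropy has such a representation with equality, on a suitable filtered space.

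**(F3)** (Wallace, 1959.) If $\zeta^2=\nu\log(1+q^2/\nu)$, then $z^2\le\zeta^2\le z^2\nu/(\nu-1/2)$.

For a symmetric test, let $A=\mathcal R\cap\{x_1>0\}$ and $P_A=\gamma(\cdot\mid A)$. The density of $P_A$ with respect to $\gamma$ is $f=(2/t)1_A$. Let $\xi$ be the first coordinate under $P_A$, so that $E\xi=(1-\eta)m$. Let $e_1$ be the first coordinate vector.

**Lemma 2.** *We have*
$$E(\xi-z)_+\le1/z,\qquad E(z-\xi)_+\le\eta m,\qquad E\xi^2-1\le(1-\eta)zm,$$
*and the last inequality is an equality for the $z$-test. If $z\ge3$ and $0\le\beta\le z$, then*
$$\mathrm{KL}\{P_A\,\|\,N(\beta e_1,I)\}\le(z-\beta)^2/2+\eta z^2+2\log z .$$

**Proof.** Since $f\le1/\Phi(-z)$, we have $E(\xi-z)_+\le m-z$ and $E\{\xi(\xi-z)_+\}\le1$. The first three claims follow from these bounds, the identity $(z-\xi)_+=z-\xi+(\xi-z)_+$, and the inequality $\xi^2\le z\xi+\xi(\xi-z)_+$. The relative entropy equals
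$$\log(2/t)-\beta E\xi+\beta^2/2=z^2/2+\log(\sqrt{2\pi}\,m)-\beta(1-\eta)m+\beta^2/2 .$$
Now use $m\ge z$, and $\sqrt{2\pi}\,m\le z^2$ for $z\ge3$. ∎

The next lemma is the key step. It turns concentration of an exponential sum in $L^1$ into a second moment bound for slightly smaller weights.

**Lemma 3.** *Let $(D_i)$ be a finite centred Gaussian vector with unit variances and correlations $\rho_{ij}$. For $\alpha_i\ge0$ and $\lambda>0$, put*
$$M=\sum_i\alpha_i,\qquad M'=\sum_i\alpha_ie^{\lambda D_i-\lambda^2/2}.$$
*There are $\alpha_i'\in[0,\alpha_i]$, measurable in $(\alpha_i)$, such that*
$$\sum_i\alpha_i'=M-E(M-M')_+,\qquad\sum_{i,j}\alpha_i'\alpha_j'e^{\lambda^2\rho_{ij}/4}\le M^2 .$$

**Proof.** Assume $M>0$. Write $D_i=v_i^Tx$ with unit vectors $v_i$ and $x\sim\gamma$. Define
$$g_i(x)=\phi(x-\lambda v_i)\min\{1,M/M'(x)\},\qquad\alpha_i'=\alpha_i\int g_i .$$
Then $\sum_i\alpha_ig_i=\phi\min(M',M)$, which proves the first claim. Next put
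$$g_{ij}(x)=\int g_i\Big(\frac{x+y}{\sqrt2}\Big)g_j\Big(\frac{x-y}{\sqrt2}\Big)dy,\qquad w_i(x)=\exp\big(\lambda v_i^Tx/\sqrt2-\lambda^2/4\big).$$
Rotation invariance gives $\int g_{ij}=\int g_i\int g_j$ and $\sum_{i,j}\alpha_i\alpha_jg_{ij}\le M^2\phi$. It also gives
$$g_{ij}(x)\le\phi\big(x-\lambda(v_i+v_j)/\sqrt2\big)=\phi(x)w_i(x)w_j(x)e^{-\lambda^2\rho_{ij}/2}.$$
Therefore $e^{\lambda^2\rho_{ij}/4}g_{ij}\le(g_{ij}\,\phi\,w_iw_j)^{1/2}$. By the Cauchy–Schwarz inequality,
$$\sum_{i,j}\alpha_i\alpha_je^{\lambda^2\rho_{ij}/4}g_{ij}\le(M^2\phi)^{1/2}\,\phi^{1/2}\sum_i\alpha_iw_i .$$
Integrate, using $\int\phi\,w_i=1$. ∎

For $x,y\ge0$, put
$$\ell(x,y)=\frac{(x-y)_+}{1+x}=\Big(1-\frac{1+y}{1+x}\Big)_+ .$$
This function is convex in $y$. It satisfies $\ell(x,y)\le\ell(x,u)+\ell(u,y)$, because $(1-rs)_+\le(1-r)_++(1-s)_+$ for $r,s\ge0$.

Suppose that $M'\ge0$, $E(M'\mid M)=M$ and $EM=1$. Then
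$$h:=E\frac1{1+M'}-E\frac1{1+M}=E\frac{(M'-M)^2}{(1+M)^2(1+M')} .$$
By the Cauchy–Schwarz inequality,
$$E\,\ell(M,M')\le\sqrt{2h}.\tag{1}$$

The following lemma shows that if an exponential perturbation of variance $\lambda^2$ has little effect on a sum, then so does every perturbation whose entropy is much smaller than $\lambda^2$.

**Lemma 4.** *Let $(U_i)$ be finitely many jointly Gaussian vectors with law $\gamma$ and cross-covariances $\rho_{ij}I$. Let $(D_i)$ be as in Lemma 3. Suppose that each family is independent of a $\sigma$-field $\mathcal F$. Let the weights $\alpha_i\ge0$ and the probability densities $k_i$ with respect to $\gamma$ be $\mathcal F$-measurable. Define $M$, $M'$ and $h$ as above. Assume that $EM=1$ and, for some $K,C_0\ge1$,*
$$E\sum_i\alpha_i\int k_i\log k_i\,d\gamma\le K,\qquad E\sum_{\rho_{ij}<0}\alpha_i\alpha_je^{\lambda^2|\rho_{ij}|/4}\le C_0 .$$
*Then*
$$E\,\ell\Big(M,\sum_i\alpha_ik_i(U_i)\Big)\le\sqrt{2h}+10\sqrt{C_0}\,(K/\lambda^2)^{1/3}.$$

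**Proof.** Put $x=(K/\lambda^2)^{1/3}$. Since $\ell\le1$, we may assume $x\le1/4$. Let $\kappa=K/x=x^2\lambda^2$, so that $\kappa\ge4$. Set $\bar k_i=\min(k_i,e^\kappa)$ and $r_i=1-\int\bar k_i\,d\gamma$. Since $y\log y\ge-1/e$,
$$r_i\le\int_{k_i>e^\kappa}k_i\,d\gamma\le\frac1\kappa\Big(\int k_i\log k_i\,d\gamma+\frac1e\Big).$$
Hence $E\sum_i\alpha_ir_i\le2x$.

Each $\bar k_i+r_i$ is a density bounded by $e^{2\kappa}$. By (F1) and convexity of the exponential,
$$\operatorname{cov}\{\bar k_i(U_i),\bar k_j(U_j)\mid\mathcal F\}\le e^{4\kappa|\rho_{ij}|}-1\le16x^2e^{\lambda^2|\rho_{ij}|/4}.$$
Apply Lemma 3 conditionally on $\mathcal F$. Let $N_-$ be the sum over negative correlations in the hypothesis. The conditional variance of $\sum_i\alpha_i'\bar k_i(U_i)$ is then at most $16x^2(M^2+N_-)$. Since $\alpha_ik_i\ge\alpha_i'\bar k_i$,
$$E\Big\{\Big(M-\sum_i\alpha_ik_i(U_i)\Big)_+\Bigm|\mathcal F\Big\}\le E\{(M-M')_+\mid\mathcal F\}+\sum_i\alpha_ir_i+4x\big(M+N_-^{1/2}\big).$$
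Divide by $1+M$, take expectations and use (1). ∎

The next lemma is a form of the entropic transportation inequality; compare Conforti (2019).

**Lemma 5.** *Let $0<a<1$, $\beta_+=\beta/\sqrt{1-a}$ and $\mathrm{KL}\{P\,\|\,N(\beta e_1,I)\}\le K$. There is a law $Q$ for a pair $(x,y)$ under which $x\sim N(\beta_+e_1,I)$ and $\sqrt{1-a}\,x+\sqrt a\,y\sim P$, and which satisfies*
$$\mathrm{KL}\{Q\,\|\,N(\beta_+e_1,I)\otimes\gamma\}\le K/a .$$

**Proof.** By (F2), represent $P$ as the law of $\beta e_1+\mathsf B_1+\int_0^1u_s\,ds$ with $\frac12E\int_0^1\|u_s\|^2ds\le K$. Adjoin an independent Brownian motion $\mathsf B'$ and put
$$x=\beta_+e_1+\sqrt{1-a}\,\mathsf B_1+\sqrt a\,\mathsf B_1',\qquad y=\sqrt a\,\mathsf B_1-\sqrt{1-a}\,\mathsf B_1'+a^{-1/2}\int_0^1u_s\,ds .$$
The two distributional claims are immediate. The entropy bound is (F2) applied to the rotated pair of Brownian motions. ∎

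The last lemma is a standard consequence of the Hermite expansion; see Beśka & Ciesielski (2006) for closely related bounds.

**Lemma 6.** *If $(U_j)$ are jointly Gaussian with law $\gamma$ and cross-covariances $\Gamma_{ij}I$, then $\operatorname{var}\sum_jg_j(U_j)\le\|\Gamma\|\sum_j\operatorname{var}g_j(U_j)$ for all $g_j\in L^2(\gamma)$.*

**Proof.** Expand each $g_j$ in orthonormal Hermite polynomials. A polynomial of degree $l\ge1$ contributes a quadratic form in its coefficients, with matrix $(\Gamma_{ij}^l)$. The Schur product of $\|\Gamma\|I-\Gamma$ with the correlation matrix $(\Gamma_{ij}^{l-1})$ is positive semidefinite. Hence $(\Gamma_{ij}^l)$ has operator norm at most $\|\Gamma\|$. ∎

### 5.2 Proofs of the upper bounds

We may assume $p_0\ge1$. List the $2p_0$ vectors $\pm G_j$, $j\in\mathcal N$, again as $G_i=(Z_i,Y_i)$, and write $\rho_{ij}$ for their correlations. With $\pi_i=1/(2p_0)$, almost surely
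$$F:=\frac{V(t)}{p_0t}=\sum_i\pi_if(G_i),\qquad M(s)=\sum_i\pi_ie^{\sqrt sZ_i-s/2}.$$

**Proof of Theorem 2.** Let $h_0$ be the increment of $H$ in the statement, and put $\varepsilon=\eta+1/z$. We may assume $\varepsilon\le b^2/4$, since otherwise the bound is trivial. Then $z\ge16$. Set
$$\beta=(1-\sqrt\varepsilon)z,\qquad M=M(\beta^2).$$
By Lemma 2, $\mathrm{KL}\{P_A\,\|\,N(\beta e_1,I)\}\le2\varepsilon z^2$. We first show that $F$ is rarely much smaller than $M$, and then that it is not larger on average.

*Step 1: lower bound.* Put $a=b/4$, $\beta_+=\beta/\sqrt{1-a}$ and $\lambda^2=bz^2/2$. Then
$$(1-b)z^2\le\beta^2\le\beta_+^2\le\beta_+^2+\lambda^2\le(1+b)z^2.\tag{2}$$
On an enlarged space, write $G_i=\sqrt{1-a}\,G_i'+\sqrt a\,U_i$, where $(G_i')$ and $(U_i)$ are independent copies of the field $(G_i)$. Apply Lemma 5 to $P_A$. The density of the resulting law with respect to $\gamma\otimes\gamma$ factors as $w(x)k(x,y)$. Here $w(x)=\exp(\beta_+x_1-\beta_+^2/2)$, and each $k(x,\cdot)$ is a probability density. Define
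$$\alpha_i=\pi_iw(G_i'),\qquad M_+=\sum_i\alpha_i,\qquad\widetilde F=\sum_i\alpha_ik(G_i',U_i).$$
The field $(\sqrt a\,G_i'-\sqrt{1-a}\,U_i)_i$ is independent of $G=(G_i)_i$. So for the $i$th summand, conditioning on $G$ is the same as conditioning on $G_i$. It follows that
$$E(\widetilde F\mid G)=F,\qquad E(M_+\mid G)=M .$$
Jensen's inequality, the triangle inequality for $\ell$, (1) and (2) give
$$E\,\ell(M,F)\le E\,\ell(M,\widetilde F)\le\sqrt{2h_0}+E\,\ell(M_+,\widetilde F).$$

Apply Lemma 4 to the last term, with $\mathcal F$ generated by $(G_i')$. By Lemma 5 and the chain rule for relative entropy, we may take $K=8\varepsilon z^2/b$. Since $E\alpha_i\alpha_j=\pi_i\pi_j\exp(\beta_+^2\rho_{ij})$ and $\beta_+^2\ge\lambda^2/4$, we may take $C_0=1$. The perturbed sum in that lemma has the law of $M(\beta_+^2+\lambda^2)$, so $h\le h_0$ by (2). Hence
$$E\,\ell(M,F)\le2\sqrt{2h_0}+C(\varepsilon/b^2)^{1/3}.\tag{3}$$

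*Step 2: upper bound on average.* Fix $j$ and write $Z_i=\rho_{ij}Z_j+N_i$, where $(N_i)$ is independent of $G_j$. Put
$$g(x)=\sum_i\pi_i\exp\{\beta(\rho_{ij}x+N_i)-\beta^2/2\}.$$
Take $\xi$, $\xi_0\sim N(\beta,1)$ and $(N_i)$ to be independent. Then
$$E\,\frac{f(G_j)-e^{\beta Z_j-\beta^2/2}}{1+M}=E\Big\{\frac1{1+g(\xi)}-\frac1{1+g(\xi_0)}\Big\}.\tag{4}$$
The expression in braces is at most $\min[1,\{g(\xi_0)-g(\xi)\}_+]$.

On the event $z/2\le\xi_0\le\xi$, only terms with $\rho_{ij}<0$ decrease between $\xi_0$ and $\xi$. For these terms,
$$e^{-\beta|\rho_{ij}|\xi_0}-e^{-\beta|\rho_{ij}|\xi}\le\beta|\rho_{ij}|(\xi-\xi_0)e^{-\beta|\rho_{ij}|\xi_0}\le\frac{\xi-\xi_0}{\xi_0}.$$
Also $Ee^{\beta N_i-\beta^2/2}\le1$. Thus (4) is at most
$$P(\xi<\xi_0)+P(\xi_0<z/2)+2E(\xi-\xi_0)_+/z .$$
Splitting at $(z+\beta)/2$, and using Lemma 2 with the Markov and Chebyshev inequalities, we get
$$P(\xi<\xi_0)\le\frac{2\eta m}{\sqrt\varepsilon\,z}+\frac4{\varepsilon z^2}.$$
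Moreover $P(\xi_0<z/2)\le16/z^2$ and $E(\xi-\xi_0)_+\le1/z+\sqrt\varepsilon\,z+1$. Since $\eta\le\varepsilon$ and $1/z\le\varepsilon$, averaging (4) over $j$ gives
$$E\,\frac{F-M}{1+M}\le C\sqrt\varepsilon.\tag{5}$$

*Step 3: conclusion.* Because $|F-M|=2(M-F)_++(F-M)$, (3) and (5) yield
$$E\,\frac{|F-M|}{1+M}\le C\sqrt{h_0}+C(\varepsilon/b^2)^{1/3}.$$
The argument used only an upper bound on the efficiency loss. It therefore applies to $F_Z=V_Z(t)/(p_0t)$ with the same $\beta$ and $M$. Finally, since $E(1+M)=2$,
$$E|F-F_Z|^{1/2}\le\Big(2\,E\,\frac{|F-F_Z|}{1+M}\Big)^{1/2}.\tag{6}$$
As $p_0\le p$, the theorem follows. ∎

**Proof of Theorem 3.** Put $\omega=\eta z+(\log z)/z$. We may assume $\omega\le1$.

*Step 1: reduction to the factors.* Apply the factor decomposition to each of the $n$ coordinates of the $G_j$. Let $\mathbf W$ be the $k\times n$ matrix of factors, whose first column is $W$. The residual correlation matrix has norm at most $\lambda_{k+1}/\delta$. Lemma 6, applied conditionally on $\mathbf W$, gives
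$$E\big[V(t)-E\{V(t)\mid\mathbf W\}\big]^2\le\lambda_{k+1}p_0t/\delta .$$
This accounts for the last term of the theorem. Since $V_o(t)=p_0t\,E(F_Z\mid\mathbf W)$, it remains to compare $E(F\mid\mathbf W)$ with $E(F_Z\mid\mathbf W)$.

We first equalize the residual variances. Put $\tau=1-\delta$ and
$$\tilde f(u)=\int f(\sqrt\tau\,u+\sqrt\delta\,y)\,d\gamma(y).$$
Give $b_i$ the sign attached to the index $i$. For independent standard Gaussian vectors $E_{ir}$, set
$$\widetilde U_{ir}=\tau^{-1/2}\big\{\mathbf W^Tb_i+(\tau-\|b_i\|^2)^{1/2}E_{ir}\big\}.$$
As $r_0\to\infty$, the average $r_0^{-1}\sum_{r\le r_0}\sum_i\pi_i\tilde f(\widetilde U_{ir})$ converges in $L^1$ to $E(F\mid\mathbf W)$. The same holds for the $z$-test, with the same vectors. It therefore suffices to prove
$$E\Big|\sum_i\pi_i\{\tilde f(\widetilde U_i)-\tilde f_Z(\widetilde U_i)\}\Big|^{1/2}\le C_\delta\,\omega^{1/10}\tag{7}$$
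for any probability weights $\pi_i$ and any jointly Gaussian vectors $\widetilde U_i=(u_i,U_i)\in\mathbb R\times\mathbb R^\nu$ with law $\gamma$ and cross-covariances of the form $\rho_{ij}I$.

*Step 2: factorization.* The function $\tilde f$ is the density, with respect to $\gamma$, of $\sqrt\tau\,G+\sqrt\delta\,G'$, where $G\sim P_A$ and $G'\sim\gamma$ are independent. Replace the first coordinate $\xi$ of $G$ by the constant $z$. The density becomes a product $w(u)k(U)$, where $w$ is the density of $N(\sqrt\tau z,\delta)$ with respect to $\gamma$. The $L^1$ distance between $N(x,\delta)$ and $N(x',\delta)$ is at most $|x-x'|/\sqrt\delta$. Hence, by Lemma 2,
$$\|\tilde f-w\otimes k\|_{L^1(\gamma)}\le E|\xi-z|/\sqrt\delta\le C_\delta\,\omega.\tag{8}$$
Data processing and Lemma 2 with $\beta=z$ give $\int k\log k\,d\gamma\le2\omega z$.

*Step 3: application of Lemma 4.* Take $\alpha_i=\pi_iw(u_i)$, $M=\sum_i\alpha_i$, $K=2\omega z$ and $\lambda^2=\omega^{2/5}z$. Note that $1\le\lambda^2\le z$. For $\rho=\rho_{ij}<0$, Mehler's formula gives
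$$Ew(u_i)w(u_j)=(1-\tau^2\rho^2)^{-1/2}\exp\Big(\frac{z^2\tau\rho}{1+\tau\rho}\Big)\le\delta^{-1/2}e^{-z^2|\rho|/2}.$$
So we may take $C_0=\delta^{-1/2}$.

We bound $h$ by a rotation. Let $c_0=\sqrt\tau z$ and $v=(c_0,\lambda)^T/(c_0^2+\lambda^2)^{1/2}$. On $\mathbb R^2$, the functions $w(x_1)e^{\lambda x_2-\lambda^2/2}$ and $w(v^Tx)$ are the densities, with respect to $\gamma$, of
$$N\big((c_0,\lambda)^T,\,I-\tau e_1e_1^T\big)\quad\text{and}\quad N\big(c_0v,\,I-\tau vv^T\big).$$
The means differ by at most $\lambda^2/(2c_0)$. The covariance matrices differ by at most $C\lambda/c_0$ and have eigenvalues in $[\delta,1]$. By Pinsker's inequality, the two densities are within $C_\delta\lambda^2/z$ in $L^1(\gamma)$.

The field $(v_1u_i+v_2D_i)_i$ has the law of $(u_i)_i$. Hence $M'$ is within $C_\delta\lambda^2/z$, in $L^1$, of a variable distributed as $M$. Therefore $h\le C_\delta\,\omega^{2/5}$, and Lemma 4 gives
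$$E\,\ell\Big(M,\sum_i\alpha_ik(U_i)\Big)\le C_\delta\,\omega^{1/5}.$$
Given $(u_i)$, the sum $\sum_i\alpha_ik(U_i)$ has mean $M$. Its mean absolute deviation from $M$ is thus twice its mean shortfall. Together with (8), this yields
$$E\,\frac{|\sum_i\pi_i\tilde f(\widetilde U_i)-M|}{1+M}\le C_\delta\,\omega^{1/5}.$$
The variable $M$ does not depend on the test, so the same bound holds for $\tilde f_Z$. Now (7) follows as in (6). ∎

### 5.3 Calculations for individual tests and for the models

**Proof of Lemma 1.** Here $A=\{Z>qS\}$. Put
$$\sigma^2=(1+q^2/\nu)^{-1}=e^{-\zeta^2/\nu},\qquad u=q\sigma=\{\nu(1-\sigma^2)\}^{1/2}.$$
Let $\gamma_\sigma=N(0,\sigma^2I_\nu)$. As measures in the variable $Y$,
$$\phi(qS)\,d\gamma=\phi(\zeta)\,d\gamma_\sigma.\tag{9}$$
Thus $E(Z1_A)=E\phi(qS)=\phi(\zeta)$, and $1-\eta=\exp\{-(\zeta^2-z^2)/2\}$. The upper bound on $\eta$ follows from (F3).

By (9), $E\{(Z^2-1)1_A\}=E\{qS\phi(qS)\}\le u\,\phi(\zeta)$. Hence $(E\xi)^2\le E\xi^2\le1+uE\xi$. It follows that $E\xi\le u+1$ and $1-\eta\le(u+1)/z$. With $x=z^2/(\nu-1/2)$, (F3) gives
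$$\frac{u^2}{z^2}\le\frac{1-e^{-x}}x+\frac1{2z^2}.$$
If $z\to\infty$ and $\nu=O(z^2)$, the upper limit of the right side is below one. ∎

**Proof of Proposition 1.** (a) Let $x=\gamma(\{Z>z\}\setminus A)$. The tests disagree with probability $4x$. Since the normal density is at most $\phi(z)$ beyond $z$,
$$\eta\,\phi(z)=E\{(Z-z)(1_{\{Z>z\}}-1_A)\}\ge\frac{x^2}{2\phi(z)}.$$
Now use $\phi(z)=tm/2$.

(b) Put $y=z^2/(2\nu)$, so that $yz^2\to\infty$ and $y\sqrt\nu\to\infty$. By (F3), $q^2\ge z^2(1+y)$. Given $|Z|>z$, we have $Z^2/z^2=1+O_p(z^{-2})=1+o_p(y)$. Rejection by the $t$-test then requires
$$S^2\le\{1+o_p(y)\}/(1+y).$$
Along a subsequence with $\nu\to\infty$, this has vanishing probability, because $S^2$ has mean one and variance $2/\nu$. Along a subsequence with $\nu$ bounded, the right side tends to zero in probability, and the conclusion is the same. ∎

**Proof of Proposition 2.** (a) If $z<|Z|<z+1/z$ and $S>1+z^{-2}$, then the $z$-test rejects and the $t$-test does not, since $q\ge z$. The first event has probability at least $t/2$. The second is independent of it. Its probability is bounded away from zero by the central limit theorem, because $z^{-2}=O(\nu^{-1/2})$.

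The probability that this happens in one block, while neither test rejects in any other, is at least a constant times $\lfloor1/t\rfloor\,t\,(1-2t)^{1/t}$. This stays away from zero. On that event $V_Z(t)-V(t)\ge pt/2$ for large $p$.

(b) Write $G_j=\sqrt\rho\,U+\sqrt{1-\rho}\,E_j$ with independent standard Gaussian vectors. Put
$$\Delta=E\{V_Z(t)-V(t)\mid U\}/(pt).$$
By conditional independence, $\Delta$ differs from $\{V_Z(t)-V(t)\}/(pt)$ by $o(1)$ in $L^2$. By (F1), $E\Delta^2\le4t^{-2\rho}$, which is bounded. If $U_1$ is the first coordinate of $U$, Lemma 2 gives
$$E\{\Delta(U_1^2-1)\}=\rho\{zm-(E\xi^2-1)\}\ge\rho\,\eta\,z^2 .$$
The right side is bounded away from zero. If $\Delta\to0$ in probability along a subsequence, then $\Delta\to0$ in $L^{3/2}$ along it, and Hölder's inequality gives a contradiction.

(c) Let $U_1,\dots,U_J\sim\gamma$ be the independent block factors in $\mathbb R^n$. The variables outside the blocks contribute $o_p(pt)$. By conditional independence,
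$$\frac{V(t)}{pt}=\frac1{2J}\sum_{l\le J}\{\tilde f(U_l)+\tilde f(-U_l)\}+o_p(1).\tag{10}$$
Here $\tilde f$ is the density with respect to $\gamma$ of $(G+G')/\sqrt2$, with $G\sim P_A$ and $G'\sim\gamma$ independent. We may replace $\tilde f$ by any density within $o(1)$ of it in $L^1(\gamma)$.

Use $\sigma$ and $u$ from the proof of Lemma 1. As $z^2/\nu\to0$, (F3) gives $\zeta^2=z^2+o(1)$ and $u/z\to1$. By (9), the law of $Y$ under $P_A$ has density proportional to $u/m(qS)$ with respect to $\gamma_\sigma$. Under $\gamma_\sigma$ this function tends to one in probability. It is bounded by $\sigma/S$, which tends to one in $L^1$. So the law of $Y$ is within $o(1)$ of $\gamma_\sigma$ in total variation.

Given $Y$, the excess $\xi-qS$ is nonnegative with mean at most $1/(qS)$. Also $qS=u+O_p(u/\sqrt\nu)$. Hence $\xi=u+o_p(1)$. We may therefore replace $\tilde f$ by the density $f_*$ of
$$P_*=N(u/\sqrt2,\,1/2)\otimes N(0,vI_\nu),\qquad v=(1+\sigma^2)/2 .$$
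Under $P_*$, write the first coordinate as $(u+N)/\sqrt2$ with $N$ standard normal. Since $\nu(1-v)=u^2/2$,
$$\begin{aligned}\log f_*&=\frac{u^2}4+\frac{uN}2+O_p(1)-\frac\nu2\log v-\frac{1-v}2\chi^2_\nu\\&=-\frac\nu2\log v+\frac{zN}2+o_p(z).\end{aligned}$$
Moreover,
$$-\frac\nu2\log v=\frac{\zeta^2}4-\frac\nu2\log\cosh\frac{\zeta^2}{2\nu}=\frac{z^2}4-\{1+o(1)\}\frac{z^4}{16\nu}+o(1).$$
Thus under $P_*$, the variable $(\log f_*-\log J)/z$ converges in law to $\Lambda=N/2-c/32$, with infinite values allowed.

For the $z$-test we take $P_*=N(z/\sqrt2,1/2)\otimes\gamma$ instead. Then $\log f_*=z^2/4+zN/2+O_p(1)$, and the limit is $\Lambda=N/2+c/32$.

We finish with the usual truncation for sums of random exponentials (Ben Arous, Bogachev & Molchanov, 2005). Fix $x>0$ and split $J^{-1}\sum_lf_*(U_l)$ into three parts.

- The terms with $f_*\le Je^{-xz}$ contribute a mean tending to $P(\Lambda\le-x)$ and a variance of at most $e^{-xz}$.
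- A term with $f_*>Je^{xz}$ occurs with probability at most $e^{-xz}$.
- The remaining terms contribute a mean tending to $P(|\Lambda|\le x)$.

Letting $x\to0$ shows that the average converges in probability to $P(\Lambda<0)$. The same holds with $-U_l$ in place of $U_l$, and (10) gives the stated limits. ∎

### 5.4 Proofs of the corollaries and of Theorem 1

**Proof of Corollary 1.** Fix $\theta_0,b\in(0,1/4)$. Uniformly over $\theta\in[\theta_0,1]$, we have $z^2\sim2\theta\log p$. For large $p$, the increment in Theorem 2 is therefore at most
$$H\{2(1+2b)\theta\log p\}-H\{2(1-2b)\theta\log p\}.$$
By Fubini's theorem its integral over $\theta\in(0,1)$ is at most $2b$. Indeed, $H$ has total increase at most $1/2$, and each $s$ lies between the two arguments for a set of $\theta$ of length at most $4b$. If $\int_0^1\eta_p\,d\theta\to0$, Theorem 2 and Jensen's inequality give
$$\limsup_p\,\sup_{\mu,\Sigma}\int_0^1d(p^{-\theta})\,d\theta\le\sqrt2\,\theta_0+Cb^{1/4}.$$
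Let $\theta_0$ and $b$ tend to zero.

For the converse, take Model 2 with $\rho=1/\log p$, and fix $x\in(0,1/2)$. There is $c_x>0$ such that, for large $p$, we have $d(p^{-\theta})\ge c_x$ whenever $\theta\in[x,1-x]$ and $\eta_p(\theta)\ge x$. Otherwise some subsequence would contradict Proposition 2(b). If $\int_0^1\eta_p\,d\theta\ge4x$ along a subsequence, these values of $\theta$ have measure at least $x$. The integral of $d$ is then at least $xc_x$. ∎

**Proof of Corollary 2.** By Lemma 1, $\eta z\to0$ at level $xt$ for each fixed $x>0$. Theorem 3 gives $V(xt)=V_o(xt)+o_p(pt)$.

For the $z$-test at level $xt$, we have $E|\xi-z|=O(1/z)$, where $z$ still belongs to level $t$. The first inequality in (8), with $k\equiv1$, shows that the functions $\tilde f_Z$ for the two levels differ by $O(1/z)$ in $L^1(\gamma)$. Hence $E|V_o(xt)-xV_o(t)|=o(pt)$.

So both $V(xt)$ and $V_o(xt)$ equal $xV_o(t)+o_p(pt)$. They are monotone in $x$, and $V_o(t)=O_p(pt)$. The approximation is therefore uniform over $x\in[c,1/c]$, which proves the first claim.

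For any value of $\mu_j$, the two tests disagree only if $|Z_j|$ lies between $z$ and $qS_j$. By independence and (F3), this has probability at most
$$E|qS_j-z|=O\big(z^3/\nu+z/\sqrt\nu\big)=o(1).$$
If $p-p_0=O(pt)$, the numbers of true discoveries thus differ by $o_p(pt)$. So do the numbers of false discoveries, by Theorem 3 applied to both tests. The second claim follows from
$$|\mathrm{FDP}-\mathrm{FDP}_Z|\le\{|V-V_Z|+|R-R_Z|\}/R .\qquad∎$$

**Proof of Theorem 1.** Part (c) follows from Corollary 1 and Lemma 1. Sufficiency in (a) follows from Proposition 1(a) and Lemma 1. Sufficiency in (b) follows from Lemma 1 and Theorem 3, applied to both tests.

For necessity, pass to a subsequence along which the stated ratio is bounded. In (a), use Proposition 2(a). In (b), there is a further subsequence along which one of two cases holds. If $\nu=O(z^2)$, use Lemma 1 and Proposition 2(b). Otherwise $z^2/\nu\to0$ and $z^3/\nu\to c\in(0,\infty]$, and Proposition 2(c) applies. ∎
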